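# Sparsity thresholds for efficient estimation in general high-dimensional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An efficiency bound is informative to the extent that some estimator reaches it. We determine, up to logarithmic factors, how much sparsity this requires in the worst case over a general class of likelihood models with a $d$-sparse parameter of dimension $p\ge n$. The models have a uniformly well-conditioned Fisher information, are identifiable in Hellinger distance on sparse vectors, and have a log-likelihood with bounded partial derivatives of orders $1,\dots,q$. If $d=o((\sqrt n/\log p)^{1-1/q})$, we construct an estimator that reaches the Cramér–Rao bound in every such model. If $d\gtrsim(\sqrt n)^{1-1/q}$ and $\log p=n^{o(1)}$, we give a model in which no estimator of a single coordinate reaches it uniformly. For three derivatives the threshold is thus $n^{1/3}$, the level at which Janková and van de Geer stopped their likelihood expansion. In our class their lower bound remains valid for $d=o(n^{2/3})$, while the de-sparsified estimator can already fail beyond $n^{2/7}$. We also find the worst-case minimax exponent at every polynomial sparsity.

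## 1. Introduction

Inference for one coordinate of a sparse high-dimensional parameter is well understood in linear regression and in Gaussian graphical models. A penalized estimator is corrected by one Newton step, and the result is asymptotically normal if the sparsity is $o(\sqrt n/\log p)$ (Zhang and Zhang (2014), van de Geer et al. (2014)). This order is in general necessary (Ren et al. (2015), Cai and Guo (2017)). Janková and van de Geer (2018) showed that these de-sparsified estimators also have the smallest possible variance when the worst possible sub-direction is sparse.

Less is known for general models. Let $X^{(1)},\dots,X^{(n)}$ be independent with law $P_\beta$, where $\beta\in\mathbb R^p$ has at most $d$ non-zero entries, and let $g(\beta)$ be the parameter of interest. In their Section 10, Janková and van de Geer assume that the third derivatives of the log-likelihood are bounded entry by entry and that the Fisher information $I_\beta$ is well conditioned. They prove a version of Le Cam's lemma and deduce the lower bound
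$$V_\beta:=\dot g(\beta)^TI_\beta^{-1}\dot g(\beta) \tag{1}$$
for the asymptotic variance. Their proof needs $d=o(n^{1/3})$, which they trace to a Taylor expansion. They construct no estimator for the general model.

This leaves two questions. Is the cube root needed for the lower bound? Up to what sparsity can the bound be reached? Under uniform regularity conditions we answer both. The cube root is not needed for the lower bound, but it is, up to logarithms, the point beyond which no estimator may be able to reach that bound.

## 2. Our contributions

We work with $q\ge2$ bounded derivatives, under conditions (E1)–(E4) of Section 6, and with $p\ge n$. The minimax statements below assume $\log p=n^{o(1)}$.

Our main result locates the threshold for efficient estimation at
$$d\approx(\sqrt n)^{1-1/q}.$$
A logarithmic factor below it, the bound (1) is attainable in every model of the class (Theorem 2). At and above it, there is a model in which the bound is not attainable (Theorem 4). The formula gives $n^{1/3}$ for $q=3$ and approaches the familiar $\sqrt n$ only as $q\to\infty$.

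There are three further transitions. The table shows all four, in the worst case over the class and without logarithmic factors.

| Sparsity | $q=3$ | What can happen beyond it |
|---|---|---|
| $n^{(q-1)/(3q-2)}$ | $n^{2/7}$ | The de-sparsified estimator is not $\sqrt n$-consistent (Theorem 6) |
| $n^{(q-1)/(2q)}$ | $n^{1/3}$ | No estimator is uniformly $\sqrt n$-consistent (Theorems 2, 4) |
| $n^{(q-1)/(2q-1)}$ | $n^{2/5}$ | One coordinate is as hard to estimate as the whole vector (Corollary 1) |
| $n^{(q-1)/q}$ | $n^{2/3}$ | Le Cam's lemma fails (Theorem 1) |

The last three exponents are proved to be sharp. For the first we prove only the failure.

## 3. Relation to prior work

The closest work is Janková and van de Geer (2018), whose framework we adopt. Refinements of their theory by van de Geer (2019) and Bellec and Zhang (2022) concern linear regression, as do the results for general loadings of Xie and Huang (2026).

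For general models of growing dimension, Fan and Peng (2004), Ning and Liu (2017) and Gauss and Nagler (2024) give sufficient conditions for asymptotic normality of particular procedures. Andresen and Spokoiny (2014) and Andresen (2014) show by examples that the dimensions $n^{1/2}$ and $n^{1/3}$ are critical for the profile likelihood estimator, depending on smoothness. Theorems 4 and 5 below apply to all estimators.

For functionals of smoothness $s$ in operator norm, in dimension $D$, the efficiency threshold is $D\approx n^{1-1/s}$ in a number of models (Koltchinskii and Zhilova (2021), Koltchinskii and Li (2023)). That theory goes back to Ibragimov, Nemirovski and Khasminskii (1987). It starts from an estimator whose linear functionals are already $\sqrt n$-accurate. In our setting a linear functional is itself the difficulty, and the cause is the unknown support (Section 9.3).

We borrow several tools:

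- sparse mixtures, as in Baraud (2002) and Collier, Comminges and Tsybakov (2017);
- moment matching, from Lepski, Nemirovski and Spokoiny (1999);
- the difficulty of locating a null value under sparse contamination, studied by Cai and Jin (2010) and Carpentier et al. (2021);
- sample splitting (Schick (1986)) and medians of means (Nemirovski and Yudin (1983));
- a penalized correction direction, as in Javanmard and Montanari (2014) and van de Geer (2019).

Lemma 1 is an inequality of Landau–Kolmogorov type. To our knowledge, the recursive system of moment conditions in Section 8, the two models of Section 9 and the resulting thresholds are new.

## 4. Organization of the paper

Section 6 states the conditions and Section 7 treats Le Cam's bound. Section 8 constructs an efficient estimator. Section 9 gives the impossibility results and Section 10 concludes. The proofs are in Sections 11–14.

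## 5. Notation

Throughout, $q\ge2$ is a fixed integer, $L\ge1$ is a fixed constant and $1\le d\le n\le p$. We take $n$ even and large. The model and all parameters may depend on $n$. We put
$$\lambda:=\sqrt{\log p/n},\qquad \rho:=d^{q/(q-1)}\lambda .$$
The letters $c,C$ denote positive constants that depend only on $q$ and $L$ and may change between occurrences.

We write $\|v\|_0$ for the number of non-zero entries of $v$, $e_j$ for the $j$-th unit vector, $1_A$ for the indicator vector of a set $A$, and $\mathrm{Id}$ for the identity matrix. A dot denotes differentiation in $\beta$. We let $Pf:=\int f\,dP$ and $\|f\|_b^2:=P_bf^2$. Total variation distance is denoted by $\mathrm{TV}$ and convergence in distribution by $\rightsquigarrow$.

## 6. The class of models

Let
$$\mathcal B:=\{\beta\in\mathbb R^p:\|\beta\|_2<2\},\qquad \mathcal B(d):=\{\beta:\|\beta\|_0\le d,\ \|\beta\|_2\le1\}.$$
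The model consists of known positive densities $p_\beta$, $\beta\in\mathcal B$, and the true parameter lies in $\mathcal B(d)$. Write $\ell_\beta:=\log p_\beta$, $s_\beta:=\dot\ell_\beta$ and $I_\beta:=P_\beta s_\beta s_\beta^T$.

**(E1)** *(Smoothness)* For each $x$, the map $\beta\mapsto\ell_\beta(x)$ is $C^q$ on $\mathcal B$, and its partial derivatives of orders $1,\dots,q$ are bounded in absolute value by $L$.

**(E2)** *(Information)* For all $\beta\in\mathcal B$, the eigenvalues of $I_\beta$ lie in $[1/L,L]$.

**(E3)** *(Identifiability)* For all $\beta,\beta'\in\mathcal B(d)$, we have $\int(\sqrt{p_\beta}-\sqrt{p_{\beta'}})^2\ge\|\beta-\beta'\|_2^2/L$.

**(E4)** *(Parameter of interest)* The function $g$ is $C^q$ on $\mathcal B$. The quantities $|g|$, $\|\dot g\|_2$ and the absolute values of its partial derivatives of order $q$ are bounded by $L$.

For $q=3$, conditions (E1) and (E2) are a uniform version of condition (D2) of Janková and van de Geer (2018), without its sparsity restriction. (That restriction is printed as $d=o(\max\{1/\lambda,n^{1/3}\})$; their proof uses both $d\lambda\to0$ and $d^3/n\to0$.) We ask for more than they do, since we bound the lower derivatives too and impose (E2) at every point. This strengthens our negative results and restricts our positive ones.

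**Definition 1.** The bound (1) is *attainable* if there are estimators $T_n$ such that
$$\limsup_{n\to\infty}\ \sup_{\beta\in\mathcal B(d)}\big\{n\,\mathbb E_\beta(T_n-g(\beta))^2-V_\beta\big\}\le0 .$$

The supremum says that one estimator must work along every sequence of true parameters. Along a single prescribed sequence the problem would be trivial.

## 7. Le Cam's bounds

Display (2) below is the conclusion of Theorem 9 of Janková and van de Geer (2018). We find the exact range of sparsity in which it holds throughout our class.

**Theorem 1.**

(i) *Assume (E1), (E2), (E4) and $d=o(n^{1-1/q})$. Let $\beta_0$ and $\beta_0+h/\sqrt n$ lie in $\mathcal B(d)$, with $\|h\|_2=O(1)$. Suppose that*
$$T_n-g(\beta_0)=\frac1n\sum_{i=1}^nl(X^{(i)})+o_{P_{\beta_0}}(n^{-1/2}),$$
*where $P_{\beta_0}l=0$, $P_{\beta_0}l^2\asymp1$, and $P_{\beta_0}l^21\{|l|>\epsilon\sqrt n\}\to0$ for every $\epsilon>0$. Then, under $\beta_0+h/\sqrt n$,*
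$$\frac{\sqrt n\,\big(T_n-g(\beta_0+h/\sqrt n)\big)-\big(P_{\beta_0}(l\,h^Ts_{\beta_0})-h^T\dot g(\beta_0)\big)}{(P_{\beta_0}l^2)^{1/2}}\rightsquigarrow\mathcal N(0,1). \tag{2}$$

(ii) *If $\liminf d/n^{1-1/q}>0$, there is an example with $g(\beta)=\beta_1$ in which all the other assumptions of (i) hold, with $L$ depending only on $q$, and (2) fails.*

The variance bound follows from (i) in the usual way. If $h=I_{\beta_0}^{-1}\dot g(\beta_0)$ is an admissible direction and the centring term in (2) tends to zero, the Cauchy–Schwarz inequality gives $P_{\beta_0}l^2\ge V_{\beta_0}-o(1)$.

## 8. An efficient estimator

### 8.1. Methodology

The bias of a Newton step depends on the error of the initial estimator mainly through a moderate number of linear functionals. We therefore refit the initial estimator so that it is accurate for those functionals. Estimating them raises the same bias problem for a larger family of functionals, and so on. This recursion is a contraction, and we impose all its levels at once.

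Let $C_0,C_1$ be sufficiently large constants and put
$$t_0:=\frac1{2qL},\qquad r:=2C_0d\lambda,\qquad t:=\max\{t_0d^{-1/(q-1)},\,C_1r\}.$$
We define the estimator when $C_1r\le t_0$. For $t>0$, let
$$\mathcal Z_t:=\{tz:z\in\mathbb Z^p,\ \|z\|_1\le q-2\}.$$
Given a tuning parameter $\kappa\ge0$, define the direction
$$h_\beta:=\arg\min_{h\in\mathbb R^p}\big\{h^TI_\beta h-2h^T\dot g(\beta)+2\kappa\|h\|_1\big\}. \tag{3}$$

*Initial estimator.* Using the first half of the sample, let $b$ maximize the likelihood over the points of $\mathcal B(d)$ whose coordinates lie in $(nd)^{-1}\mathbb Z$.

*Moment conditions.* For $a\in\mathbb R^p$ and $\|u\|_1\le qt_0$, let
$$l_a:=a^TI_b^{-1}s_b,\qquad J_u:=P_{b+u}(s_{b+u}s_b^T)\,I_b^{-1}.$$
The gradient of $u\mapsto P_{b+u}l_a$ is $J_ua$, and $J_0=\mathrm{Id}$. With $a_0:=I_bh_b$, define
$$\mathcal A_1:=\{\dot g(b+z)-J_za_0:z\in\mathcal Z_t\},\qquad \mathcal A_{k+1}:=\{J_za/(2L):z\in\mathcal Z_t,\ a\in\mathcal A_k\}.$$

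*Refitting.* For $k\le d$, divide the second half of the sample into $\lceil32qk\log p\rceil$ equal groups, discarding any remainder. For $a\in\mathcal A_k$, let $\hat m_{k,a}$ be a median of the group averages of $l_a$. Let $\tilde\beta$ be a measurable minimizer of
$$\max_{k\le d}\ \max_{a\in\mathcal A_k}\ k^{-1/2}\,|P_{\beta'}l_a-\hat m_{k,a}| \tag{4}$$
over the compact set $\{\beta'\in\mathcal B(d):\|\beta'-b\|_1\le r\}$.

*Correction.* With $\mathbb P_n'$ the empirical measure of the second half, put
$$T':=g(\tilde\beta)+(\mathbb P_n'-P_{\tilde\beta})\,h_b^Ts_b .$$
Define $T''$ by exchanging the two halves, and let $\hat T_n:=(T'+T'')/2$.

### 8.2. Main results

**Theorem 2.** *Assume (E1)–(E4) and $d=o((\sqrt n/\log p)^{1-1/q})$, that is,*
$$\eta:=d^{q/(q-1)}\log p/\sqrt n\to0 .$$
*Take $\kappa=\rho/(d\sqrt\eta)$. Then*
$$\hat T_n-g(\beta)=\frac1n\sum_{i=1}^nh_\beta^Ts_\beta(X^{(i)})+R_n,\qquad \sup_{\beta\in\mathcal B(d)}n\,\mathbb E_\beta R_n^2\le C\sqrt\eta .$$
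*Moreover, $h_\beta^TI_\beta h_\beta\le V_\beta$ and $\sup_{\beta,x}|h_\beta^Ts_\beta(x)|=o(\sqrt n)$. In particular, the bound (1) is attainable. Along any sequence with $\|I_\beta^{-1}\dot g(\beta)\|_1=O(d)$, we have $\|h_\beta-I_\beta^{-1}\dot g(\beta)\|_2\to0$.*

Thus $\hat T_n$ has bias $o(n^{-1/2})$ and variance $O(1/n)$, uniformly on $\mathcal B(d)$. It is strongly asymptotically unbiased in the sense of Janková and van de Geer. Wherever the worst possible sub-direction is $O(d)$-sparse, its influence function is asymptotically the efficient one.

The next result covers all sparsities.

**Theorem 3.** *Under (E1)–(E4),*
$$\inf_{T}\sup_{\beta\in\mathcal B(d)}\big(\mathbb E_\beta(T-g(\beta))^2\big)^{1/2}\le \frac C{\sqrt n}+C\min\Big\{\frac{d^{q/(q-1)}\log p}{n}+\Big(\frac{d^2\log p}{n}\Big)^{q/2},\ \sqrt{\frac{d\log p}{n}}\Big\}.$$

### 8.3. Discussion of the conditions

Attainability needs neither convexity of the likelihood nor sparsity of $I_\beta^{-1}\dot g(\beta)$. Condition (E3) is used only for the initial estimator. The construction depends on $d$, $q$ and $L$. Its purpose is to show what is statistically possible, and we do not claim that it can be computed in polynomial time.

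## 9. Models in which the bound is not attainable

### 9.1. Construction

In both models an observation consists of independent signs $X_j\in\{-1,1\}$ with
$$\mathbb E_\beta X_j=\mu_j(\beta)/8,$$
and the parameter of interest is $g(\beta)=\beta_1$. We write $\bar X$ for the sample mean.

**Model I.** Given $1\le m<p$, take $N:=\lfloor(p-1)/m\rfloor$ disjoint blocks $B_1,\dots,B_N\subset\{2,\dots,p\}$ of size $m$. Let $S\in\mathbb R^N$ be the vector of block sums of $\beta$. Put $\tau:=m^{-1/(2q-2)}$ and
$$\mu(\beta):=\beta+f(\beta)e_1,\qquad f(\beta):=\tau^q\big(1-e^{-\|S\|_2^2/\tau^2}\big).$$
Here $\beta_1$ is confounded with a small non-linear function of the other coordinates.

**Model II.** Let $4d\le m<p$ and $m^{-1/(2q-2)}\le\tau\le\sqrt m$. Put $B:=\{2,\dots,m+1\}$ and $S:=\sum_{j\in B}\beta_j$. Define
$$\mu_1:=\beta_1-\frac S{\sqrt m},\qquad \mu_j:=\beta_j-\frac Sm\ \ (j\in B),\qquad \mu_j:=\beta_j\ \ (m+1<j\le p),$$
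$$(\mu_{p+1},\mu_{p+2}):=\frac{\tau}{\sqrt m}\Big(\cos\frac S\tau,\ \sin\frac S\tau\Big).$$
The last two coordinates restore the local information on $S$ that centring removes, but they determine $S$ only modulo $2\pi\tau$.

Lemma 3 shows that both models satisfy (E1)–(E4) with a constant $L=L_q$ that depends only on $q$.

### 9.2. Main results

**Theorem 4.** *Suppose that $\log p=n^{o(1)}$ and $\liminf\psi_n>0$, where*
$$\psi_n:=d^{q/(q-1)}(\log p)^{(q-2)/(2q-2)}/\sqrt n .$$
*For a suitable $m$, Model I has a set $\mathcal B_*\subset\mathcal B(d)$, containing $0$, on which $64I_\beta\to\mathrm{Id}$ uniformly in operator norm. In particular $V_\beta\to64$ on $\mathcal B_*$. The following statements hold.*

(i) *Every estimator satisfies*
$$\sup_{\beta\in\mathcal B_*}n\,\mathbb E_\beta(T_n-\beta_1)^2\ge64+c\min\{\psi_n^2,\sqrt{\log p}\}-o(1).$$
*Hence the bound (1) is not attainable.*

(ii) *No estimator has both $\mathrm{var}_0(T_n)=O(1/n)$ and $\sup_{\mathcal B_*}|\mathbb E_\beta T_n-\beta_1|=o(n^{-1/2})$.*

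(iii) *If $\psi_n\to\infty$, no estimator is $\sqrt n$-consistent uniformly on $\mathcal B_*$.*

For $q=3$, attainability in every model therefore follows from $d=o(n^{1/3}(\log p)^{-2/3})$ and requires $d=o(n^{1/3}(\log p)^{-1/6})$. The condition $d=o(n^{1/3})$ is necessary, and by itself it is not quite sufficient.

Beyond the threshold the loss becomes polynomial in $n$.

**Theorem 5.** *Let $d=n^{\alpha+o(1)}$ with $(q-1)/(2q)<\alpha<1$. For suitable $m$ and $\tau$ and all large $n$, every estimator in Model II satisfies*
$$\sup_{\beta\in\mathcal B(d)}P_\beta\left(|T_n-\beta_1|\ge c\min\Big\{\Big(\frac d{\sqrt n\log n}\Big)^q,\ \frac{\sqrt{d/n}}{\log n}\Big\}\right)\ge\frac25 .$$

Let $\mathcal R_n$ be the supremum of the minimax risk in Theorem 3 over all models and functions $g$ that satisfy (E1)–(E4).

**Corollary 1.** *Let $L\ge L_q$, $\log p=n^{o(1)}$ and $d=n^{\alpha+o(1)}$ with $0\le\alpha<1$. Then $\mathcal R_n=n^{-e(\alpha)+o(1)}$, where*
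$$e(\alpha)=\begin{cases}1/2,&\alpha\le\frac{q-1}{2q},\\[2pt] q\,(1/2-\alpha),&\frac{q-1}{2q}\le\alpha\le\frac{q-1}{2q-1},\\[2pt] (1-\alpha)/2,&\alpha\ge\frac{q-1}{2q-1}.\end{cases}$$
*The same holds if $g$ is restricted to $g(\beta)=\beta_1$.*

Finally, an ordinary Newton step cannot replace the construction of Section 8. Let $\hat\beta$ minimize $-n^{-1}\sum_i\ell_\beta(X^{(i)})+\lambda_n\|\beta\|_1$ over $\|\beta\|_2\le1$, and define the de-sparsified estimator
$$T_n^{\rm ds}:=\hat\beta_1+\frac1n\sum_{i=1}^ne_1^TI_{\hat\beta}^{-1}s_{\hat\beta}(X^{(i)}).$$
In Model I the entries of $s_0$ have standard deviation $1/8$, so the universal tuning level is $\sqrt2\lambda/8$.

**Theorem 6.** *Suppose that $d/n^{(q-1)/(3q-2)}\to\infty$ and $\liminf\lambda_n/\lambda>\sqrt2/8$. For a suitable $m$, there is a sequence $\beta\in\mathcal B(d)$ in Model I along which $\sqrt n\,(T_n^{\rm ds}-\beta_1)\to\infty$ in probability.*

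For $q\ge3$ and $\log p=n^{o(1)}$, this gives a polynomial range of sparsities in which $T_n^{\rm ds}$ loses the parametric rate while $\hat T_n$ attains the bound.

### 9.3. Discussion of the conditions

*The unknown support causes both minimax lower bounds.* Suppose that the support $A$ is revealed.

- In Model I, estimate $S$ by the block sums of $8\bar X_j$, $j\in A$, and subtract the resulting value of $f$ from $8\bar X_1$. Since $f$ is $m^{-1/2}$-Lipschitz in $S$, the estimate of $f$ has mean squared error at most $64d/(mn)$. This is negligible near the threshold in Theorem 4, where $m=d^{2+o(1)}$.
- In Model II, the average of $-8\bar X_j$ over $j\in B\setminus A$ is unbiased for $S/m$. This gives an unbiased estimator of $\beta_1$ with variance at most $150/n$, for every $d$.

*Identifiability.* Model I satisfies the inequality in (E3) on all of $\mathcal B$. The efficiency threshold is therefore unchanged if identifiability is required for dense vectors too. Model II, and so the lower bound in Corollary 1 beyond the threshold, uses the fact that (E3) concerns sparse vectors only.

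*The worst possible sub-direction.* In Theorem 4 it is proportional to $e_1$ at $\beta=0$, and the direction $e_1$ yields the full bound, up to $o(1)$, throughout $\mathcal B_*$. It is not exactly sparse at every point of $\mathcal B(d)$. Requiring that would define a smaller class, whose threshold we do not determine.

## 10. Conclusions

Within the class (E1)–(E4), Le Cam's bound holds up to sparsity $n^{1-1/q}$. It can be attained in every model only up to the square root of that level, apart from logarithms. Each finite order of smoothness thus gives a threshold polynomially below the one known from linear regression.

*Extensions.* A power of $\log p$ separates Theorems 2 and 4, and we have not closed this gap. The results are worst-case statements, and particular models may tolerate larger $d$. It would be useful to extend Theorem 2 to unbounded scores and to find a tractable substitute for (4).

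---

# Supplement: proofs

## 11. Interpolation inequalities

**Lemma 1.** *Let $\|\delta\|_1\le t$. There are weights $w_z$, $z\in\mathcal Z_t$, depending only on $\delta,t,q$, with*
$$\sum_z|w_z|\le(2e)^q\|\delta\|_1/t$$
*and with the following property. If $G$ is $C^{q-1}$ near $\{u:\|u\|_1\le(q-1)t\}$ and its partial derivatives of order $q-1$ are bounded by $M$ on that set, then*
$$\Big|G(\delta)-G(0)-\sum_zw_zG(z)\Big|\le CM\|\delta\|_1t^{q-2}.$$

*Proof.* After reflecting coordinates we may assume that $y:=\delta/t$ has non-negative entries. Let $D_jG(u):=G(u+te_j)-G(u)$. In multi-index notation, define the weights by
$$\sum_zw_zG(z):=\sum_{1\le|\mathbf k|\le q-2}\ \prod_j\binom{y_j}{k_j}\;D^{\mathbf k}G(0).$$
For $q=2$ the sum is empty.

For $0\le y_j\le1$ and $k\ge1$ we have $|\binom{y_j}k|\le y_j$. The absolute values of the coefficients of $D^{\mathbf k}$ sum to $2^{|\mathbf k|}$. Since $\|y\|_1\le1$,
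$$\sum_z|w_z|\le2^q\Big(\prod_j\big(1+(q-2)y_j\big)-1\Big)\le(2e)^q\|y\|_1 .$$

By Newton's interpolation formula, the expression to be bounded vanishes when $G$ is a polynomial of degree at most $q-2$. We may therefore subtract the Taylor polynomial of that degree and assume $|G(u)|\le M\|u\|_1^{q-1}$. The expression is then at most $M\|\delta\|_1^{q-1}+CM\|y\|_1t^{q-1}$, which proves the claim. ∎

Fix $b\in\mathcal B(d)$. If $\|u\|_1\le qt_0$, then $b+u\in\mathcal B$ and (E1) gives
$$1/2\le p_{b+u}/p_b\le2 . \tag{5}$$
By the chain rule, the partial derivatives of $p_{b+u}$ up to order $q$ are bounded by $Cp_b$. This justifies all differentiations under the integral below, and it gives $P_bs_b=0$.

For $v\in\mathbb R^p$, put $G_v(u):=v^T\dot p_{b+u}/p_b$. By (5) and (E2),
$$\|G_v(u)\|_b^2\le2L\|v\|_2^2,\qquad \|v^Ts_{b+u}\|_b^2\le2L\|v\|_2^2 . \tag{6}$$
The partial derivatives of order $q-1$ in $u$ of $G_v(u)$, $v^Ts_{b+u}$ and $v^T\dot g(b+u)$ are all bounded by $C\|v\|_1$.

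**Lemma 2.** *Assume (E1), (E2) and (E4). Let $b\in\mathcal B(d)$, $\beta=b+\delta$ and $\Gamma\ge1$, and suppose that $\varepsilon:=\Gamma^{1/(q-1)}\|\delta\|_1\le t_0$. Write $[v]:=\|v\|_2+\|v\|_1/\Gamma$. Then, for all $v,h\in\mathbb R^p$,*
$$\|G_v(\delta)-v^Ts_b\|_b+\|v^T(s_\beta-s_b)\|_b+|v^T(\dot g(\beta)-\dot g(b))|\le C\varepsilon[v],$$
$$|v^T(I_\beta-I_b)h|\le C\varepsilon\big([v]\,\|h\|_2+\|v\|_2\,[h]\big).$$

*Proof.* Apply Lemma 1 with $t=t_0\Gamma^{-1/(q-1)}$ to the three functions above, pointwise in $x$. We have $\|\delta\|_1/t=\varepsilon/t_0$ and $\|\delta\|_1t^{q-2}\le\varepsilon/\Gamma$. The weights do not depend on $x$, so the first claim follows from the triangle inequality, (6) and (E4). For the second, write
$$v^T(I_\beta-I_b)h=P_b\big[(G_v(\delta)-v^Ts_b)\,h^Ts_\beta\big]+P_b\big[v^Ts_b\,h^T(s_\beta-s_b)\big]$$
and use the Cauchy–Schwarz inequality. ∎

## 12. Proofs for Section 7: Le Cam's bounds

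*Proof of Theorem 1.* (i) Write $P=P_{\beta_0}$. Since $\|h\|_0\le2d$, we have $\|h\|_1=O(\sqrt d)$. Apply Lemma 2 with $b=\beta_0$, $\Gamma=\sqrt d$ and $\delta=uh/\sqrt n$ for $0\le u\le1$. Then $[h]=O(1)$ and $\varepsilon^2=O(d^{q/(q-1)}/n)=o(1)$.

Let $W:=p_{\beta_0+h/\sqrt n}/p_{\beta_0}-1$, so that $\sqrt nW=\int_0^1G_h(uh/\sqrt n)\,du$. Integrating the bounds of Lemma 2 over $u$ gives
$$\|\sqrt nW-h^Ts_{\beta_0}\|_{\beta_0}\to0,\qquad \sqrt n\big(g(\beta_0+h/\sqrt n)-g(\beta_0)\big)-h^T\dot g(\beta_0)\to0 . \tag{7}$$

We have $PW=0$, $nPW^2=O(1)$ and $\sup_x|W(x)|=O(\sqrt{d/n})=o(1)$. Hence $\sum_iW(X^{(i)})^2$ has variance $o(1)$, and the log-likelihood ratio is
$$\sum_i\log\big(1+W(X^{(i)})\big)=\sum_iW(X^{(i)})-\tfrac n2PW^2+o_P(1).$$

The pairs $(l(X^{(i)})/\sqrt n,\,W(X^{(i)}))$ satisfy Lindeberg's condition. Their sum is therefore asymptotically normal along any subsequence on which its covariance matrix converges. Le Cam's third lemma (van der Vaart (1998), Example 6.7) states that, under the alternative, the normal limit of the first component keeps its variance and is shifted by the limiting covariance. By (7), this covariance is
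$$\sqrt nP(lW)=P(l\,h^Ts_{\beta_0})+o(1).$$
With the second part of (7), this gives (2) along the subsequence. Every subsequence has a further subsequence of this kind, so (2) holds.

(ii) Use Model I, which satisfies the conditions by Lemma 3 below. Take $m=\lfloor c_0n^{1-1/q}\rfloor$, with a constant $c_0>0$ small enough that $m\le d$. Let $\beta_0=0$, $h=1_{B_1}/\sqrt m$ and $T_n=8\bar X_1$.

Since $s_0(x)=x/8$, the estimator is linear with the efficient influence function $l(x)=8x_1$, and the centring term in (2) is zero. Under $h/\sqrt n$, the statistic $\sqrt nT_n$ is asymptotically normal with variance $64$ and mean
$$\sqrt nf(h/\sqrt n)=\frac{1-e^{-y^2}}y,\qquad y^2=\frac{m^{q/(q-1)}}n\to c_0^{q/(q-1)} .$$
This mean has a positive limit, whereas $g(h/\sqrt n)=0$. ∎

## 13. Proofs for Section 8: An efficient estimator

Fix the true $\beta\in\mathcal B(d)$. All bounds below are uniform in $\beta$. Steps 1–4 serve both theorems, and Steps 2–4 assume $C_1r\le t_0$.

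**Step 1: the initial estimator.** The grid has at most $(p(2nd+1))^d\le p^{4d}$ points. Rounding $\beta$ towards zero gives a grid point within $\ell_1$-distance $1/n$. By (E1), the likelihood at $b$ is therefore at least $e^{-L/2}$ times the likelihood at $\beta$.

Consider a fixed grid point $b'$. By Markov's inequality for the square root of the likelihood ratio, and by (E3), it has this property with probability at most
$$e^{L/4}\exp\big(-n\|b'-\beta\|_2^2/(4L)\big).$$
For $C_0$ large, a union bound gives
$$P_\beta\big(\|b-\beta\|_2>C_0\sqrt d\,\lambda\big)\le p^{-4}. \tag{8}$$
Since $b-\beta$ is $2d$-sparse, the event $\mathcal E_1:=\{\|b-\beta\|_1\le r\}$ has probability at least $1-p^{-4}$.

**Step 2: the directions.** The optimality condition for (3) is
$$I_\beta h_\beta-\dot g(\beta)+\kappa\zeta_\beta=0, \tag{9}$$
where $\zeta_\beta$ is a subgradient of $\|\cdot\|_1$ at $h_\beta$. Multiplying by $h_\beta$ and using the Cauchy–Schwarz inequality gives
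$$h_\beta^TI_\beta h_\beta+\kappa\|h_\beta\|_1\le(V_\beta\,h_\beta^TI_\beta h_\beta)^{1/2}.$$
Consequently
$$h_\beta^TI_\beta h_\beta\le V_\beta\le L^3,\qquad \kappa\|h_\beta\|_1\le L^3,\qquad \|h_\beta\|_2\le L^2 . \tag{10}$$
The same statements hold at $b$. In particular, $\|a_0\|_2\le C$ and $\|\dot g(b)-a_0\|_\infty\le\kappa$.

We have $v^TJ_ua=P_b[G_v(u)\,l_a]$ and $\|l_a\|_b^2\le L\|a\|_2^2$. By (6), $J_u$ has operator norm at most $2L$. Thus every vector in $\bigcup_k\mathcal A_k$ has Euclidean norm at most $C$. Also
$$|\mathcal A_k|\le(2p+1)^{(q-2)k}\le p^{2(q-2)k}.$$
Finally, the partial derivatives of order $q$ of $u\mapsto P_{b+u}l_a$ are bounded by $CP_b|l_a|\le C\|a\|_2$.

**Step 3: the moment conditions.** Condition on the first half of the sample and suppose that $\mathcal E_1$ holds. By (5), each $l_a$ in (4) has variance at most $C$ under $P_\beta$. The assumption $C_1r\le t_0$, with $C_1$ large, ensures that there are at most $n/2$ groups at each level $k\le d$.

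By Chebyshev's inequality, a group average at level $k$ differs from $P_\beta l_a$ by more than $C\sqrt k\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-32qk\log p/8)=p^{-4qk}$.

A union bound over $k$ and $a$ shows that (4), evaluated at $\beta$, is at most $C\lambda$ outside an event of conditional probability at most $p^{-4}$. Since $\beta$ is feasible, the same is true at $\tilde\beta$. Hence there is an event $\mathcal E\subset\mathcal E_1$, of probability at least $1-2p^{-4}$, on which
$$|(P_{\tilde\beta}-P_\beta)l_a|\le C\sqrt k\,\lambda\qquad(a\in\mathcal A_k,\ k\le d). \tag{11}$$

**Step 4: the contraction.** Work on $\mathcal E$ and put $v:=\tilde\beta-\beta$, so that $\|v\|_1\le2r$. Let $F$ be any $C^q$ function whose partial derivatives of order $q$ are bounded by $C$ within $\ell_1$-distance $qt_0$ of $b$.

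The segment from $\beta$ to $\tilde\beta$ stays within $\ell_1$-distance $r\le t$ of $b$. Apply Lemma 1 to $G(u)=v^T\dot F(b+u)$ at each point of the segment and integrate. This gives
$$|F(\tilde\beta)-F(\beta)-v^T\dot F(b)|\le(2e)^q\,\frac rt\,\max_{z\in\mathcal Z_t}|v^T\dot F(b+z)|+Cr^2t^{q-2}. \tag{12}$$

Let $\gamma_k:=\max_{a\in\mathcal A_k}|a^Tv|$. For $a\in\mathcal A_k$, take $F(\beta')=P_{\beta'}l_a$. Then $\dot F(b)=a$ and $\dot F(b+z)\in2L\mathcal A_{k+1}$. If $C_1\ge4L(2e)^q$, then (11) and (12) give
$$\gamma_k\le C\sqrt k\,\lambda+Cr^2t^{q-2}+\tfrac12\gamma_{k+1},\qquad k=1,\dots,d .$$
Since $\gamma_{d+1}\le C\|v\|_2\le Cd\lambda$, iteration yields
$$\gamma_1\le C(\lambda+r^2t^{q-2}).$$

Now take $F(\beta')=g(\beta')-P_{\beta'}l_{a_0}$. As $l_{a_0}=h_b^Ts_b$, the definition of $T'$ gives
$$T'-g(\beta)=(\mathbb P_n'-P_\beta)\,h_b^Ts_b+F(\tilde\beta)-F(\beta). \tag{13}$$
For this function, $\dot F(b+z)\in\mathcal A_1$ and $\|\dot F(b)\|_\infty\le\kappa$. By (12),
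$$|F(\tilde\beta)-F(\beta)|\le2\kappa r+C(r/t)\lambda+Cr^2t^{q-2}.$$
The choice of $t$ gives $r/t\le C\rho$ and $r^2t^{q-2}\le C(\rho\lambda+(d\lambda)^q)$. Therefore, on $\mathcal E$,
$$|F(\tilde\beta)-F(\beta)|\le C\big(\kappa d\lambda+\rho\lambda+(d\lambda)^q\big). \tag{14}$$

By (E1) and (10), the quantities $|T'|$ and $|h_\beta^Ts_\beta|$ are always at most $C\sqrt p$. The complement of $\mathcal E$ thus contributes at most $Cp^{-3}$ to the second moments below.

*Proof of Theorem 3.* By (8) and (E4), the estimator $g(b)$ has mean squared error at most $Cd\lambda^2$. This gives the second term of the minimum.

For the first term, suppose that $C_1r\le t_0$ and take $\kappa=0$. On $\mathcal E_1$, the empirical term in (13) has conditional second moment at most $C/n$, by (5) and (10). The claim then follows from (14). If $C_1r>t_0$, then $(d\lambda)^q\ge c$ and the claim holds because $|g|\le L$. ∎

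*Proof of Theorem 2.* We have $\eta=\rho\sqrt{\log p}=\sqrt n\,\rho\lambda$. Thus $d\lambda\le\rho\le\eta\to0$, and $C_1r\le t_0$ for large $n$. Also
$$(d\lambda)^q=\rho^{q-1}\lambda\le\rho\lambda,\qquad \kappa d\lambda=\sqrt{\eta/n}.$$
The right side of (14) is therefore at most $C\sqrt{\eta/n}$.

It remains to replace $h_b^Ts_b$ by $h_\beta^Ts_\beta$ in (13). On $\mathcal E_1$, apply Lemma 2 with $\Gamma=d$, so that $\varepsilon\le C\rho$. Put $w:=h_b-h_\beta$. By (10),
$$\varepsilon\big([w]+[h_\beta]\big)\le C\rho\Big(1+\frac1{\kappa d}\Big)\le C\sqrt\eta .$$
Subgradients of a convex function satisfy $w^T(\zeta_b-\zeta_\beta)\ge0$. Hence (9) and Lemma 2 give
$$w^TI_bw\le w^T(I_\beta-I_b)h_\beta+w^T\big(\dot g(b)-\dot g(\beta)\big)\le C\sqrt\eta .$$
Using (5) and Lemma 2 once more,
$$P_\beta(h_b^Ts_b-h_\beta^Ts_\beta)^2\le4\,w^TI_bw+4\,\|h_\beta^T(s_b-s_\beta)\|_b^2\le C\sqrt\eta .$$
The two halves of the sample are independent and $P_\beta s_\beta=0$. It follows that
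$$\mathbb E_\beta\big(T'-g(\beta)-\mathbb P_n'h_\beta^Ts_\beta\big)^2\le C\sqrt\eta/n .$$
Averaging with the corresponding bound for $T''$ proves the expansion.

The variance inequality is part of (10). Further, $|h_\beta^Ts_\beta|\le C/\kappa$ and $\kappa^{-2}\le d\sqrt n=o(n)$. Finally, let $h^*:=I_\beta^{-1}\dot g(\beta)$. By (9),
$$(h_\beta-h^*)^TI_\beta(h_\beta-h^*)=\kappa\,\zeta_\beta^T(h^*-h_\beta)\le\kappa\|h^*\|_1 .$$
Since $\kappa d\le\sqrt\eta$, this tends to zero when $\|h^*\|_1=O(d)$. ∎

## 14. Proofs for Section 9: Models in which the bound is not attainable

For a vector $\mu$ with entries in $[-4,4]$, let $Q_\mu$ be the law of $n$ independent observations of the sign vector with mean $\mu/8$. For a single sign, the Kullback–Leibler divergence is at most the $\chi^2$-divergence, which is at most $(\mu_j-\mu_j')^2/48$. Pinsker's inequality gives
$$\mathrm{TV}(Q_\mu,Q_{\mu'})\le\sqrt n\,\|\mu-\mu'\|_2/9 . \tag{15}$$

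**Lemma 3.** *Models I and II, with $g(\beta)=\beta_1$, satisfy (E1)–(E4) with a constant $L_q$ that depends only on $q$.*

*Proof.* Condition (E4) is clear, and in both models $\|\mu(\beta)\|_\infty\le4$ on $\mathcal B$. We claim that three further properties suffice.

- (a) Every partial derivative of the vector $\mu$, of order $1,\dots,q$, has $\ell_1$-norm bounded in terms of $q$.
- (b) The singular values of the Jacobian $\dot\mu$ lie in $[1/2,2]$.
- (c) $\|\mu(\beta)-\mu(\beta')\|_2\ge\|\beta-\beta'\|_2/3$ on $\mathcal B(d)$.

Indeed, $\ell_\beta(x)=\sum_j\log\big((1+x_j\mu_j/8)/2\big)$, so (a) and the chain rule give (E1). Property (b) gives (E2), because
$$I_\beta=\sum_j\frac{\dot\mu_j\dot\mu_j^T}{64-\mu_j^2}. \tag{16}$$
The Hellinger affinity for the $j$-th sign is at most $1-(\mu_j-\mu_j')^2/512$. Hence
$$\int(\sqrt{p_\beta}-\sqrt{p_{\beta'}})^2\ge2\big(1-e^{-\|\mu(\beta)-\mu(\beta')\|_2^2/512}\big).$$
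Since $\mathcal B$ is bounded, (c) gives (E3).

*Model I.* A partial derivative of $f$ of order $i\le q$ is, up to sign, $\tau^{q-i}$ times a partial derivative of $\prod_ke^{-u_k^2}$ at $u=S/\tau$. It is thus bounded in terms of $q$, which gives (a). Since $\sqrt m\,\tau^{q-1}=1$,
$$\|\dot f\|_2=2ye^{-y^2}\le\min\{1,2y\},\qquad \|\dot f\|_\infty\le m^{-1/2},\qquad y:=\|S\|_2/\tau . \tag{17}$$
The function $f$ does not depend on $\beta_1$, so the inverse of $\mu$ is $\beta\mapsto\beta-f(\beta)e_1$. Both maps are 2-Lipschitz on $\mathbb R^p$, which gives (b) and (c).

*Model II.* The first $p$ coordinates of $\mu$ are linear, with columns of $\ell_1$-norm at most 3. Partial derivatives of order $i$ of the last two are bounded by $\tau^{1-i}/\sqrt m\le1$ for $1\le i\le q$. This gives (a).

For $v\in\mathbb R^p$, put $z:=\sum_{j\in B}v_j/\sqrt m$. Centring removes $z^2$ from the squared norm and the last two coordinates restore it. Therefore
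$$\|\dot\mu v\|_2^2=(v_1-z)^2+\sum_{j\ge2}v_j^2\in\big[\|v\|_2^2/3,\ 3\|v\|_2^2\big],$$
which gives (b). If $v=\beta-\beta'$ is $2d$-sparse, then $z^2\le\frac12\sum_{j\in B}v_j^2$, since $m\ge4d$. The first $p$ coordinates alone then give
$$\|\mu(\beta)-\mu(\beta')\|_2^2\ge(v_1-z)^2+\tfrac12\sum_{j\ge2}v_j^2\ge\|v\|_2^2/6,$$
which gives (c). ∎

### 14.1. The efficiency threshold

*Proof of Theorem 4.* Let $\psi(k)$ be $\psi_n$ with $d$ replaced by $k$. Let $k$ be the largest integer such that $k\le d-1$ and $\psi(k)\le(\log p)^{1/4}$. Then
$$\psi(k)=(1+o(1))\min\{\psi_n,(\log p)^{1/4}\},\qquad k=n^{(q-1)/(2q)+o(1)}.$$
Take $m:=\lceil qk^2/\log p\rceil=n^{1-1/q+o(1)}$. For large $n$ we have $m\ge k$ and, since $p\ge n$, also $N\ge p^{1/(2q)}$.

*The alternatives.* Choose a block uniformly at random, and then a uniformly random subset $A$ of that block with $k$ elements. At the point $1_A/\sqrt n$, the quantity $y$ in (17) is
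$$y=\frac k{\tau\sqrt n}\asymp\frac{\psi(k)}{\sqrt{\log p}}\to0 .$$
The value $\Delta:=f(1_A/\sqrt n)$ does not depend on $A$, and
$$\Delta\asymp\tau^qy^2=\frac{yk}{\sqrt{mn}}\asymp\frac{\psi(k)}{\sqrt n}, \tag{18}$$
with constants depending only on $q$.

Let $\mathcal B_*$ consist of the points
$$\beta=(U-\omega\Delta)e_1+\omega1_A/\sqrt n,\qquad |U|\le n^{-1/4},\quad\omega\in\{0,1\}.$$
They are $d$-sparse and tend to zero uniformly in norm, and they have $\mu_1(\beta)=U$. By (16) and (17), $64I_\beta\to\mathrm{Id}$ uniformly on $\mathcal B_*$.

*The alternatives cannot be detected.* Let $\bar Q_\omega$ be the law of the coordinates $2,\dots,p$ of the sample, averaged over $A$. It does not depend on $U$, and $\bar Q_0$ is uniform. With $A'$ an independent copy of $A$,
$$1+\chi^2(\bar Q_1,\bar Q_0)=\mathbb E\Big(1+\frac1{64n}\Big)^{n|A\cap A'|}\le\mathbb E\Big(1+\frac1{63}\Big)^{|A\cap A'|}.$$
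The two sets lie in the same block with probability $1/N$, and otherwise they are disjoint. Given that they lie in the same block, a fixed $D\subset A$ is contained in $A'$ with probability at most $(k/m)^{|D|}$. Expanding the last power as a sum over $D\subset A\cap A'$ gives
$$\chi^2(\bar Q_1,\bar Q_0)\le\frac1N\Big(1+\frac k{63m}\Big)^k\le\frac{p^{1/(63q)}}N\to0 . \tag{19}$$

*Part (i).* Draw $U$, $\omega$ and $A$ independently. Let $\omega$ be uniform, and let $U$ have density $n^{1/4}\cos^2(\pi n^{1/4}u/2)$ on $|u|\le n^{-1/4}$. This density has Fisher information $\pi^2\sqrt n$.

The first coordinate of the sample depends only on $U$, and the others depend only on $(\omega,A)$. Hence $U$ and $\omega$ are independent given the data. The Bayes risk for $\beta_1=U-\omega\Delta$ therefore equals
$$\mathbb E\,\mathrm{var}(U\mid\text{data})+\Delta^2\,\mathbb E\,\mathrm{var}(\omega\mid\text{data}).$$

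The van Trees inequality (Gill and Levit (1995)) bounds the first term below by the reciprocal of the sum of the average sample information and the prior information. This bound is at least
$$\Big(\frac n{64-n^{-1/2}}+\pi^2\sqrt n\Big)^{-1}=\frac{64-o(1)}n .$$
If $\bar q_0,\bar q_1$ are the probability mass functions of $\bar Q_0,\bar Q_1$, then
$$\mathbb E\,\mathrm{var}(\omega\mid\text{data})=\frac12\sum\frac{\bar q_0\bar q_1}{\bar q_0+\bar q_1}\ge\frac{1-\mathrm{TV}(\bar Q_0,\bar Q_1)}4 .$$
Now (18) and (19) give (i).

*Part (ii).* Fix $U=0$. By (19) and the Cauchy–Schwarz inequality, the average of $\mathbb E_\beta T_n$ over the alternatives with $\omega=1$ differs from $\mathbb E_0T_n$ by $o(n^{-1/2})$. The corresponding values of $\beta_1$ differ by $\Delta$, and $\liminf\sqrt n\,\Delta>0$. The bias thus cannot be uniformly $o(n^{-1/2})$.

*Part (iii).* The same two hypotheses give
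$$\sup_{\mathcal B_*}P_\beta(|T_n-\beta_1|\ge\Delta/2)\ge1/2-o(1),$$
and now $\sqrt n\,\Delta\to\infty$. ∎

### 14.2. The minimax exponent

**Lemma 4.** *Let $a>0$, $0<\epsilon\le1$, $K\in\mathbb N$ and $\theta:=\epsilon a/(2K)$. There are probability measures $\nu_0,\nu_1$ on $[-a,a]$, with mean zero and the same first $K$ moments, such that $\nu_0(\{0\})\ge1-\epsilon$ and $\nu_1(\{-\theta\})\ge1-\epsilon$.*

*Proof.* Let $R$ be a polynomial of degree at most $K$ with $|R|\le1$ on $[-a,a]$. Bernstein's inequality for polynomials states that $|R'(x)|\le K/\sqrt{a^2-x^2}$ on $(-a,a)$. Since $\theta\le a/2$, it follows that $|R(0)-R(-\theta)|\le\epsilon$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma=\sigma^+-\sigma^-$ on $[-a,a]$, of total variation at most $\epsilon$, such that
$$\int R\,d\sigma=R(0)-R(-\theta)$$
for all polynomials of degree at most $K$. Taking $R=1$ shows that $\sigma^+$ and $\sigma^-$ have the same mass $\epsilon'\le\epsilon/2$.

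Let $\check\sigma^-$ be the reflection of $\sigma^-$ about zero, and put
$$\nu_0:=\frac{\delta_0+\sigma^-+\check\sigma^-}{1+2\epsilon'},\qquad \nu_1:=\frac{\delta_{-\theta}+\sigma^++\check\sigma^-}{1+2\epsilon'} .$$
The first $K$ moments agree by construction, $\nu_0$ is symmetric, and $1/(1+2\epsilon')\ge1-\epsilon$. ∎

*Proof of Theorem 5.* Put
$$K:=\lceil\log n\rceil,\qquad \tau:=\frac d{8\pi K\sqrt n},\qquad m:=\max\{4d,\lceil\tau^{-2(q-1)}\rceil\}.$$
The range of $\alpha$ gives $m=o(n)$, so these values are admissible in Model II. Apply Lemma 4 with $a=n^{-1/2}$ and $\epsilon=d/(2m)\le1/8$. Then $m\theta=2\pi\tau$. Let
$$\Delta:=\sqrt m\,\theta=2\pi\tau/\sqrt m\ge c\min\{\tau^q,\ \tau/\sqrt d\}. \tag{20}$$

*The priors.* For $\omega\in\{0,1\}$, draw $\xi_j$, $j\in B$, independently from $\nu_\omega$. Set
$$\beta_1=\omega\Delta,\qquad \beta_j=\xi_j+\omega\theta\ \ (j\in B),$$
and let the other coordinates be zero. Every such vector has $\|\beta\|_2^2\le5m/n=o(1)$. The number of non-zero coordinates in $B$ is binomial with mean at most $d/2$. Since $d\to\infty$, both priors give probability $1-o(1)$ to $\mathcal B(d)$.

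*Removing the shift.* Let $Z:=\sum_{j\in B}\xi_j/\sqrt m$. Then $S=\sqrt mZ+2\pi\tau\omega$, so
$$\mu_1=-Z,\qquad \mu_j=\xi_j-Z/\sqrt m\ \ (j\in B).$$
By periodicity, $(\mu_{p+1},\mu_{p+2})$ lies within distance $|Z|$ of $(\tau/\sqrt m,0)$.

Let $\mu^*(\xi)$ have entries $\xi_j$ on $B$, the entry $\tau/\sqrt m$ in position $p+1$, and zeros elsewhere. Then $\|\mu(\beta)-\mu^*(\xi)\|_2\le\sqrt3\,|Z|$. Under either prior,
$$\mathbb EZ^2=\int x^2\,d\nu_0\le\epsilon/n .$$
By (15), replacing $\mu(\beta)$ by $\mu^*(\xi)$ changes each mixture law by at most $\sqrt{3/8}/9<0.07$ in total variation.

*Comparing the mixtures.* After this replacement, both mixtures are products over the coordinates, and they differ only on $B$. For $j\in B$, the $n$ signs in coordinate $j$ have the following density with respect to the uniform law:
$$\int\prod_{i=1}^n\Big(1+\frac{x_i\xi}8\Big)d\nu_\omega(\xi)=\sum_{D\subset\{1,\dots,n\}}\ \prod_{i\in D}x_i\ \int\Big(\frac\xi8\Big)^{|D|}d\nu_\omega(\xi).$$
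The monomials $\prod_{i\in D}x_i$ are orthonormal and the first $K$ moments agree. The squared $L^2$-distance between the two densities is therefore at most
$$4\sum_{i>K}\binom ni(64n)^{-i}\le64^{-K}.$$
The product laws are thus within $m8^{-K}=o(1)$ in total variation.

Altogether, the two original mixtures are within $0.14+o(1)$ of each other, while their values of $\beta_1$ differ by $\Delta$. Hence every estimator satisfies
$$\sup_{\beta\in\mathcal B(d)}P_\beta(|T_n-\beta_1|\ge\Delta/2)\ge0.43-o(1).$$
The theorem follows from (20). ∎

*Proof of Corollary 1.* In Theorem 3, the first term of the minimum equals $\lambda(\rho+\rho^{q-1})$. It is at most $n^{-1/2+o(1)}$ for $\alpha\le(q-1)/(2q)$, and it is $n^{-q(1/2-\alpha)+o(1)}$ for larger $\alpha$. The second term is $n^{-(1-\alpha)/2+o(1)}$. This gives the upper bound.

For $\alpha>(q-1)/(2q)$, the lower bound follows from Theorem 5. For the remaining $\alpha$, compare $\beta=0$ with $\beta=e_1/\sqrt n$ in Model I and use (15). ∎

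### 14.3. The de-sparsified estimator

*Proof of Theorem 6.* Take $m:=\min\{d-1,\lfloor\sqrt n/\log n\rfloor\}$ and put
$$\Delta:=f(1_{B_1}/\sqrt n),\qquad \beta:=-\Delta e_1+1_{B_1}/\sqrt n .$$
Then $\beta\in\mathcal B(d)$ for large $n$, $\mu_1(\beta)=0$ and $\|\mu(\beta)\|_\infty=n^{-1/2}$. By Hoeffding's inequality, $\|\bar X\|_\infty\le(\sqrt2+o(1))\lambda$ with probability tending to one.

By $\log(1+u)\le u$ and (17), every $\beta'\in\mathcal B$ satisfies
$$\frac1n\sum_i(\ell_{\beta'}-\ell_0)(X^{(i)})\le\frac{\bar X^T\mu(\beta')}8\le\frac{\|\bar X\|_\infty}8\,(1+m^{-1/2})\,\|\beta'\|_1 .$$
With probability tending to one, the right side is smaller than $\lambda_n\|\beta'\|_1$ for all $\beta'\ne0$. On this event $\hat\beta=0$ and $T_n^{\rm ds}=8\bar X_1$. It follows that
$$T_n^{\rm ds}-\beta_1=\Delta+O_P(n^{-1/2}).$$

Finally,
$$\Delta\asymp\min\{\tau^q,\ \tau^{q-2}m^2/n\}=\min\big\{m^{-q/(2q-2)},\ m^{(3q-2)/(2q-2)}/n\big\}.$$
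Since $m/n^{(q-1)/(3q-2)}\to\infty$ and $m=o(n^{1-1/q})$, we obtain $\sqrt n\,\Delta\to\infty$. ∎
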